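# Spectral Pruning Revisited: A Short Proof of the Compression Bound via Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral pruning compresses a trained network by keeping a few nodes in each layer and rebuilding the others by ridge regression. Suzuki et al. (2020) bounded the resulting error in terms of the degrees of freedom $N$ of each layer. Their proof rests on a strengthened random feature theorem, and through it on an operator Bernstein inequality. We give a short, self-contained proof that uses no concentration of measure. Each choice of nodes is weighted by the determinant of the matrix that the algorithm inverts, and one step of block elimination bounds the average loss. The proof also lowers the required width from $5N\log(80N)$ to $10N$. We derive the accompanying generalization bound as well, and identify a condition on the loss that its original statement omits.

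## 1 Introduction

Trained networks are often much wider than their task requires, and pruning nodes is a standard way to make them cheaper to run. A theory of pruning should say how many nodes must be kept. Suzuki et al. (2020), cited below as [S], answered this question for *spectral pruning*. Their main result, Theorem 1 of [S], bounds the distance between the original and compressed networks when each layer keeps about $N\log N$ nodes. Here $N$ is the degrees of freedom of the layer's covariance matrix. Their generalization bound is built on this result.

The difficult step is to show that a good choice of nodes exists. In [S] the nodes are drawn independently. Such a sample can miss an important direction, so matrix concentration is needed to show that all directions are covered. It enters through a refinement of Proposition 1 of Bach (2017), for which the reader is asked to retrace Bach's proof.

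Independence is unnecessary. The algorithm minimizes its objective, so we may compare the minimum with an average under any distribution. We use determinant weights, an idea from volume sampling whose history is given in Section 4. The determinant cancels the denominator of the ridge regression formula, and the weighted sums then obey a linear recursion. This paper makes the following contributions.

- We prove Theorem 1 of [S] from block elimination and the inequalities of Cauchy–Schwarz and Markov. The algorithm and its side constraint are unchanged, the width requirement is weaker, and the bound is smaller.
- We derive the two companion results of [S], on generalization and on simultaneous pruning. Each needs a condition that is used tacitly in [S], and we show by examples that the unconditional statements fail.

## 2 Model Compression Problem and its Algorithm

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. data. Write $\hat{\mathbb E}$ for the sample mean and $\|g\|_n^2=\hat{\mathbb E}\|g\|^2$. The trained network $\hat f=u_{L+1}$ is given by
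$$
u_2=\hat W^{(1)}x+\hat b^{(1)},\qquad \phi^{(\ell)}=\eta(u_\ell),\qquad u_{\ell+1}=\hat W^{(\ell)}\phi^{(\ell)}+\hat b^{(\ell)}\quad(2\le\ell\le L).
$$
The activation $\eta$ acts entrywise, $u_\ell\in\mathbb R^{m_\ell}$, $m_1$ is the input dimension, and $m_{L+1}=1$. The compressed network has widths $k_\ell\ge1$ (denoted $m_\ell^\sharp$ in [S]), with $k_1=m_1$ and $k_{L+1}=1$.

### 2.1 Algorithm Description

Fix a hidden layer and drop its index. For $\lambda>0$ put
$$
\Sigma=\hat{\mathbb E}[\phi\phi^\top],\qquad P=\Sigma(\Sigma+\lambda I)^{-1},\qquad N=\operatorname{Tr}P,\qquad p_j=P_{jj}/N,\qquad \tau_j=k\lambda p_j .
$$
Thus $N=N(\lambda)$ is the degrees of freedom, $p$ is the leverage score, and $\tau$ is the regularization parameter. As in [S], we assume that all $p_j$ are positive and that the denominators in the definitions below are nonzero.

A choice of nodes is a tuple $J$ with entries in $[m]=\{1,\dots,m\}$. Repeated entries are allowed and, as in the proofs of [S], sums over $J$ count them with multiplicity.

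**(i) Reconstruction.** For a tuple $J$ of any length, define
$$
T_J=\operatorname{diag}(\tau_j)_{j\in J},\qquad K_J=\Sigma_{J,J}+T_J,\qquad A_J=\Sigma_{:,J}K_J^{-1},\qquad E_J=\Sigma-A_J\Sigma_{J,:}.
$$
The ridge reconstruction of $\phi$ is $A_J\phi_J$. Expanding the right side below and using $A_JK_J=\Sigma_{:,J}$ gives
$$
E_J=\hat{\mathbb E}\big[(\phi-A_J\phi_J)(\phi-A_J\phi_J)^\top\big]+A_JT_JA_J^\top\succeq0. \tag{1}
$$

**(ii) Selection.** Given a matrix $Z$ with $m$ columns, the input and output information losses are $\operatorname{Tr}E_J$ and $\operatorname{Tr}(ZE_JZ^\top)$. For $\theta\in[0,1]$ set $Q=\theta I+(1-\theta)Z^\top Z$. The method minimizes the convex combination of the two losses:
$$
\min_{J\in[m]^k}\ \operatorname{Tr}(QE_J)\qquad\text{subject to}\qquad\sum_{j\in J}p_j^{-1}\le\tfrac53\,mk. \tag{2}
$$
The corresponding mixture of degrees of freedom is $N^\theta=\operatorname{Tr}(QP)$.

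**(iii) The compressed network.** Let $J_\ell$ solve (2) in layer $\ell$. Set $J_{L+1}=(1)$, $p^{(L+1)}_1=1$ and $A_{J_1}=I$. The network $f^\sharp$ has weights $\hat W^{(\ell)}_{J_{\ell+1},:}A_{J_\ell}$ and biases $\hat b^{(\ell)}_{J_{\ell+1}}$.

## 3 Compression Accuracy Analysis and Generalization Error Bound

We work under the hypotheses of [S].

**Assumption 1.** The activation is 1-Lipschitz, and $\eta(au)=a\eta(u)$ for $a>0$. For every $\ell$,
$$
\omega_\ell:=\max_j\|\hat W^{(\ell)}_{j,:}\|\le R/\sqrt{m_{\ell+1}},\qquad\|\hat b^{(\ell)}\|_\infty\le R_b/\sqrt{m_{\ell+1}}.
$$

The bounds of [S] involve $\bar R=\sqrt{\hat c}\,R$ and $\bar R_b=\sqrt{\hat c}\,R_b$ for a universal constant $\hat c$. We take $\hat c=20/3$, the value produced by the proof in [S]. We also define $r>0$ by $r^2=\frac{50}{9}R^2=\frac56\bar R^2$.

### 3.1 Approximation Error Analysis

The *backward procedure* solves (2) for $\ell=L,\dots,2$. Once $J_{\ell+1}$ is known, put
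$$
q_j=\frac{1/p^{(\ell+1)}_j}{\sum_{j'\in J_{\ell+1}}1/p^{(\ell+1)}_{j'}},\qquad H_\ell=\sum_{j\in J_{\ell+1}}q_j\,\hat W^{(\ell)\top}_{j,:}\hat W^{(\ell)}_{j,:}.
$$
The matrix $H_\ell$ is written $\hat W^{(\ell)\top}I_{q^{(\ell)}}\hat W^{(\ell)}$ in [S]. The procedure takes $Z^{(\ell)}$ to have the rows $\sqrt{m_\ell q_j}\,\hat W^{(\ell)}_{j,:}/\omega_\ell$ for $j\in J_{\ell+1}$. Define
$$
\gamma_\ell=\theta\,\frac{\omega_\ell^2}{\|H_\ell\|_{\rm op}}+(1-\theta)m_\ell,\qquad
\zeta_\ell=\frac{N_\ell^\theta}{\gamma_\ell},\qquad
\delta_1=\sum_{\ell=2}^L\bar R^{L-\ell+1}\sqrt{\lambda_\ell\prod_{\ell'=\ell}^L\zeta_{\ell'}} .
$$

**Theorem 1 (Compression bound).** *Suppose that Assumption 1 holds and $k_\ell\ge10N_\ell(\lambda_\ell)$ for $2\le\ell\le L$. Then (2) is feasible in every layer, and the backward procedure satisfies*
$$
\|\hat f-f^\sharp\|_n\le\Big(\sum_{\ell=2}^L\lambda_\ell\prod_{\ell'=\ell}^L(r^2\zeta_{\ell'})\Big)^{1/2}\le\delta_1 .
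$$

Theorem 1 of [S] asserts feasibility and $\|\hat f-f^\sharp\|_n\le\delta_1$ for the choice
$$
\lambda_\ell=\inf\{\lambda\ge0:\ k_\ell\ge5N_\ell(\lambda)\log(80N_\ell(\lambda))\}, \tag{3}
$$
which is taken there to be positive. This choice meets our hypothesis. By continuity, the inequality in (3) holds at $\lambda_\ell$. If $N_\ell>1/10$, then $\log(80N_\ell)>2$, so $k_\ell\ge10N_\ell$. Otherwise $k_\ell\ge1\ge10N_\ell$.

The complete proof occupies Appendices A.1 and A.2. Appendix A.3 treats the simultaneous procedure.

### 3.2 Generalization Error Analysis

For a loss $\psi$, let $\Psi(f)=\mathbb E\,\psi(Y,f(X))$ and $\hat\Psi(f)=\hat{\mathbb E}\,\psi(y,f(x))$, with $\Psi(0)$ finite.

**Assumption 2.** The loss is $\rho$-Lipschitz in its second argument, and $\|x\|\le D_x$ on the support of $X$.

**Assumption 3.** Almost surely, $\zeta_\ell\le1$ for all $\ell$.

Let $[\![f]\!]$ be $f$ truncated to $[-M,M]$, where $0<M\le\infty$, and let $\log_+=\max\{1,\log\}$. The remaining quantities of [S] are
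$$
\hat R_\infty=\min\Big\{\bar R^LD_x+\bar R_b\sum_{\ell=1}^L\bar R^{L-\ell},\,M\Big\},\qquad\hat G=L\bar R^{L-1}D_x+\sum_{\ell=1}^L\bar R^{L-\ell},
$$
$$
\delta_2^2=\frac1n\sum_{\ell=1}^Lk_\ell k_{\ell+1}\log_+(1+4\Gamma),\qquad\text{where }\ \Gamma=\frac{\hat G\max\{\bar R,\bar R_b\}}{\hat R_\infty}.
$$
Let $\Delta=\Psi(0)-\hat\Psi(0)$, which does not involve the network.

**Theorem 2 (Generalization bound).** *Under Assumptions 1–3, for each $t>0$ the following holds with probability at least $1-e^{-t}$, simultaneously for all widths and all $\lambda_\ell$ allowed in Theorem 1:*
$$
\Psi([\![f^\sharp]\!])\le\hat\Psi([\![\hat f]\!])+\Delta+\rho\big\{\delta_1+23\,\hat R_\infty\big(\delta_2+\sqrt{t/n}\big)\big\}.
$$

Appendix B contains the proof. Theorem 2 of [S] has confidence $1-2e^{-t}$, an unspecified constant and no term $\Delta$. In place of $\delta_2+\sqrt{t/n}$ it has the larger quantity $\delta_2+\delta_2^2+\sqrt{(t+\sum_{\ell=2}^L\log m_\ell)/n}$.

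That statement follows at once when $\psi(y,0)$ is constant, as it is for margin losses, because then $\Delta=0$. It also follows when $|\psi(y,0)|\le c\rho\hat R_\infty$ for a constant $c$. In that case Hoeffding's inequality gives $\Delta\le c\rho\hat R_\infty\sqrt{2t/n}$ with probability at least $1-e^{-t}$.

Some such condition is necessary, and the concentration step of [S] tacitly uses a bound on the loss. For example, fix $\hat f$, let $Y$ be uniform on $\{\pm1\}$, let $n$ be odd, and take the 1-Lipschitz loss $\psi(y,u)=\kappa\mathbf 1\{y=1\}$. With probability $1/2$ we have $\Psi([\![f^\sharp]\!])-\hat\Psi([\![\hat f]\!])=\Delta\ge\kappa/(2n)$. No bound independent of $\kappa$ can therefore hold with high probability.

## 4 Relation to Existing Work

The only earlier proof of the compression theorem that we know is the one in [S]. The extension to recurrent networks by Furuya et al. (2021) also relies on Bach (2017). Table 1 compares the ingredients.

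| Step | Proof in [S] | This paper |
|---|---|---|
| Existence of good nodes | Operator Bernstein inequality, Bach's proposition, and a refinement of its proof | One block elimination, summed over tuples |
| Side constraint | Markov's inequality | Markov's inequality |
| Passage through the layers | Rescaling of both networks and a telescoping sum of hybrid networks | One scalar recursion |
| Required width | $5N\log(80N)$ | $10N$ |

*Table 1: The two proofs of the compression bound.*

Averaging with determinant weights is not our idea. It is the volume sampling of Deshpande et al. (2006), applied to Nyström approximation by Belabbas and Wolfe (2009). Belhadji et al. (2020) computed the expected unregularized residual in the eigenbasis. Mariet and Sra (2016) used determinantal sampling as a practical pruning method.

Our distribution is a ridge version of the rescaled volume sampling of Dereziński, Warmuth and Hsu (2018); see also Nikolov et al. (2019). The former paper proves unregularized counterparts of our estimates (9) and (10), for samples at least as large as the rank.

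The closest work is that of Dereziński, Liang and Mahoney (2020). They bound an expected inverse under a regularized determinantal process and condition on a good event, obtaining experimental designs of size linear in the effective dimension. We follow the same plan. Their subsets have random size, which they control through a decomposition of the process and a tail bound. Working with tuples of fixed length removes both steps. A single recursion, which for $\tau=0$ is the classical Faddeev–LeVerrier recursion, then controls the loss and the side constraint together.

None of these results is used in our proofs. The proof of Theorem 2 is a standard chaining argument (Dudley, 1967).

## 5 Conclusion

The compression bound for spectral pruning follows from a finite sum of Schur complement identities. Its logarithmic factor came from independent sampling and is not needed. Like the theorem of [S], our result concerns a minimizer of (2). It gives no guarantee for the greedy search used in practice.

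## References

- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.
- M.-A. Belabbas and P. J. Wolfe. Spectral methods in machine learning and new strategies for very large datasets. *PNAS* 106, 2009.
- A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020. arXiv:2002.09677.
- M. Dereziński, F. Liang and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020. arXiv:1906.04133.
- M. Dereziński, M. K. Warmuth and D. Hsu. Leveraged volume sampling for linear regression. *NeurIPS*, 2018. arXiv:1802.06749.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2, 2006.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1, 1967.
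- T. Furuya, K. Suetake, K. Taniguchi, H. Kusumoto, R. Saiin and T. Daimon. Spectral pruning for recurrent neural networks. arXiv:2105.10832, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- Z. Mariet and S. Sra. Diversity networks: neural network compression using determinantal point processes. *ICLR*, 2016.
- A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. *SODA*, 2019.
- [S] T. Suzuki, H. Abe, T. Murata, S. Horiuchi, K. Ito, T. Wachi, S. Hirai, M. Yukishima and T. Nishimura. Spectral pruning: compressing deep neural networks via spectral analysis and its generalization error. *IJCAI*, 2020. arXiv:1808.08558.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A Proof of Theorem 1

### A.1 Preparation of a Lemma

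**Lemma 1.** *If $k\ge10N$ and $Q\succeq0$, then (2) is feasible and its minimum is at most $\frac{10}{3}\lambda\operatorname{Tr}(QP)$.*

*Proof.* Give each tuple the weight $w_J=\det K_J>0$, and set
$$
z_s=\sum_{J\in[m]^s}w_J,\qquad G_s=\sum_{J\in[m]^s}w_JE_J\succeq0 .
$$
The empty tuple has $w_J=1$ and $E_J=\Sigma$.

**Appending a node.** Let $Jj$ be $J$ followed by $j$. The Schur complement of $K_J$ in $K_{Jj}$ is $\sigma=\tau_j+(E_J)_{jj}$, and block elimination gives
$$
K_{Jj}^{-1}=\begin{pmatrix}K_J^{-1}&0\\0&0\end{pmatrix}+\frac{\xi\xi^\top}{\sigma},\qquad \xi=\begin{pmatrix}-K_J^{-1}\Sigma_{J,j}\\1\end{pmatrix}.
$$
Put $v=\Sigma_{:,Jj}\,\xi=E_Je_j$, where $e_j$ is the $j$th coordinate vector. Then
$$
w_{Jj}=\sigma w_J,\qquad E_{Jj}=E_J-vv^\top/\sigma,\qquad\text{and the last column of }A_{Jj}\text{ is }v/\sigma. \tag{4}
$$

**Summing over tuples.** We sum each part of (4) over $J\in[m]^s$ and $j\in[m]$, using $\sum_j\tau_j=k\lambda$. The first part gives
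$$
z_{s+1}=k\lambda z_s+\operatorname{Tr}G_s. \tag{5}
$$
By Cauchy–Schwarz, $vv^\top\preceq(E_J)_{jj}E_J$. The second part therefore gives $\sigma E_{Jj}\succeq\tau_jE_J$, so
$$
G_{s+1}\succeq k\lambda G_s. \tag{6}
$$
For a tuple $J'=(j_1,\dots,j_{s+1})$ we have $\Sigma-E_{J'}=\sum_{i=1}^{s+1}(A_{J'})_{:,i}\,e_{j_i}^\top\Sigma$. Multiply by $w_{J'}$ and sum over $J'$. Permuting $J'$ preserves its weight and permutes these $s+1$ terms, so all positions contribute equally. By the third part of (4), the last position contributes $\sum_{J,j}w_JE_Je_je_j^\top\Sigma=G_s\Sigma$. Hence
$$
z_{s+1}\Sigma=G_{s+1}+(s+1)G_s\Sigma. \tag{7}
$$

Identity (7) shows that $G_s\Sigma$ is symmetric, so $G_s$ and $\Sigma$ commute. For $s\ge k-1$, (6) and (7) give $z_{s+1}\Sigma\succeq kG_s(\lambda I+\Sigma)$. Dividing in a common eigenbasis, we obtain
$$
kG_s\preceq z_{s+1}P\qquad(s\ge k-1). \tag{8}
$$

**Averaging.** Draw $J\in[m]^k$ with probability $w_J/z_k$. By (5) and (8) with $s=k$, we have $z_{k+1}\le k\lambda z_k+z_{k+1}N/k$. Thus $z_{k+1}\le\frac{10}{9}k\lambda z_k$, and (8) yields
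$$
\mathbb E[E_J]=G_k/z_k\preceq\tfrac{10}{9}\lambda P. \tag{9}
$$
By (4), and then (5) and (8) with $s=k-1$, each entry of $J$ equals $j$ with probability
$$
\frac{\tau_jz_{k-1}+(G_{k-1})_{jj}}{z_k}\le p_j+\frac{P_{jj}}k\le\tfrac{11}{10}\,p_j. \tag{10}
$$
So $\sum_{j\in J}p_j^{-1}$ has mean at most $\frac{11}{10}mk$. By Markov's inequality, $J$ is feasible with probability at least $1-\frac{11}{10}\cdot\frac35>\frac13$. The objective is nonnegative, so its minimum over feasible tuples is at most three times its mean. Now apply (9). ∎

### A.2 Backward Procedure

Feasibility follows from Lemma 1. For $2\le\ell\le L+1$ let $S_\ell=\operatorname{diag}\big((k_\ell p_j^{(\ell)})^{-1/2}\big)_{j\in J_\ell}$. Then $S_{L+1}=1$, and the constraint in (2) reads $\|S_\ell\|_{\rm F}^2\le\frac53m_\ell$. For $2\le\ell\le L$ put
$$
V_\ell=S_{\ell+1}\hat W^{(\ell)}_{J_{\ell+1},:},\qquad\tilde W^{(\ell)}=V_\ell A_{J_\ell}S_\ell^{-1},\qquad a_\ell=\big\|V_\ell\big(\phi^{(\ell)}-A_{J_\ell}\phi^{(\ell)}_{J_\ell}\big)\big\|_n .
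$$

**Error in one layer.** We have $I\succeq H_\ell/\|H_\ell\|_{\rm op}$ and $Z^{(\ell)\top}Z^{(\ell)}=m_\ell H_\ell/\omega_\ell^2$, so $Q_\ell\succeq\gamma_\ell H_\ell/\omega_\ell^2$. Since $\|S_{\ell+1}\|_{\rm F}^2\,\omega_\ell^2\le\frac53R^2$, it follows that
$$
V_\ell^\top V_\ell=\|S_{\ell+1}\|_{\rm F}^2\,H_\ell\preceq\tfrac53R^2\,Q_\ell/\gamma_\ell. \tag{11}
$$
Using (1) with $T_{J_\ell}=\lambda_\ell S_\ell^{-2}$, then (11) and Lemma 1, we get
$$
a_\ell^2+\lambda_\ell\|\tilde W^{(\ell)}\|_{\rm F}^2=\operatorname{Tr}(V_\ell E_{J_\ell}V_\ell^\top)\le\tfrac53R^2\cdot\tfrac{10}3\lambda_\ell\,\frac{N_\ell^\theta}{\gamma_\ell}=r^2\zeta_\ell\lambda_\ell. \tag{12}
$$

**Overall error.** Let $u_\ell^\sharp$ be the pre-activations of $f^\sharp$, and set $\varepsilon_\ell=\|S_\ell((u_\ell)_{J_\ell}-u_\ell^\sharp)\|_n$. Then $\varepsilon_2=0$ and $\varepsilon_{L+1}=\|\hat f-f^\sharp\|_n$. The biases cancel in the difference, leaving
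$$
S_{\ell+1}\big((u_{\ell+1})_{J_{\ell+1}}-u^\sharp_{\ell+1}\big)=V_\ell\big(\phi^{(\ell)}-A_{J_\ell}\phi^{(\ell)}_{J_\ell}\big)+\tilde W^{(\ell)}S_\ell\big(\eta(u_\ell)_{J_\ell}-\eta(u_\ell^\sharp)\big).
$$
As $S_\ell$ is diagonal and $\eta$ is 1-Lipschitz, $\varepsilon_{\ell+1}\le a_\ell+\|\tilde W^{(\ell)}\|_{\rm F}\,\varepsilon_\ell$. Cauchy–Schwarz and (12) give
$$
\varepsilon_{\ell+1}^2\le\big(a_\ell^2/\lambda_\ell+\|\tilde W^{(\ell)}\|_{\rm F}^2\big)(\lambda_\ell+\varepsilon_\ell^2)\le r^2\zeta_\ell\,(\lambda_\ell+\varepsilon_\ell^2).
$$
Iterating proves the first inequality of Theorem 1. The second follows from $r\le\bar R$ and the subadditivity of the square root. ∎

### A.3 Simultaneous Procedure

The appendix of [S] (Theorem 3(ii)) also considers the choice of $Z^{(\ell)}$ whose rows are all the rows of $\hat W^{(\ell)}$, normalized to length one. Its hypothesis is
$$
\omega_\ell'^{\,2}:=\max_j\|\hat W^{(\ell)}_{j,:}\|^2/p_j^{(\ell+1)}\le c_{\rm scale}R^2.
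$$
Its factor is $\zeta'_\ell=N^\theta_\ell/\gamma'_\ell$, where
$$
H'_\ell=\sum_{j=1}^{m_{\ell+1}}\frac{\hat W^{(\ell)\top}_{j,:}\hat W^{(\ell)}_{j,:}}{p_j^{(\ell+1)}},\qquad\gamma'_\ell=\frac{k_{\ell+1}}{c_{\rm scale}}\Big(\theta\frac{\omega_\ell'^{\,2}}{\|H'_\ell\|_{\rm op}}+1-\theta\Big).
$$

**Proposition 1.** *Theorems 1 and 2 hold for this procedure with $\zeta_\ell=\nu_{\ell+1}\zeta'_\ell$, where $\nu_{\ell+1}$ is the largest multiplicity of an entry of $J_{\ell+1}$.*

*Proof.* Here $Z^{(\ell)\top}Z^{(\ell)}\succeq H'_\ell/\omega_\ell'^{\,2}$ and $I\succeq H'_\ell/\|H'_\ell\|_{\rm op}$, so $Q_\ell\succeq\gamma'_\ell H'_\ell/(k_{\ell+1}R^2)$. Therefore
$$
V_\ell^\top V_\ell\preceq\nu_{\ell+1}H'_\ell/k_{\ell+1}\preceq\nu_{\ell+1}R^2Q_\ell/\gamma'_\ell .
$$
This replaces (11), the only step in either proof that depends on the choice of $Z^{(\ell)}$. ∎

The factor $\nu_{\ell+1}$ is absent in [S]. The proof there bounds a sum over $J_{\ell+1}$ by a sum over $[m_{\ell+1}]$, which presumes distinct entries. For distinct entries, Proposition 1 gives the stated bound. The following example shows that the factor cannot be dropped in general.

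**Example.** Take $L=3$, $\eta(u)=u$, $\theta=0$, zero biases, $k_2=1$, $m_1=m_2=m_3=k_3=m$, $R^2=m$ and $c_{\rm scale}=1/m$. Let $N$ solve $5N\log(80N)=m$, with $m$ so large that $N>2$, and put $a^2=1/(2N)$. Choose $\hat W^{(1)}$ to be a small multiple of $I$, and choose the inputs and other weights so that
$$
\Sigma^{(2)}=\operatorname{diag}(1,1,\epsilon,\dots,\epsilon),\quad\hat W^{(2)}=\operatorname{diag}(a,a,\epsilon,\dots,\epsilon),\quad\hat W^{(3)}=(1,1,0,\dots,0)/\sqrt2 .
$$
Rule (3) gives $N_3=N>2$, which forces $\lambda_3=O(\epsilon^3)$ as $\epsilon\to0$. The first two leverage scores of layer 3 tend to $1/N$, and the others stay bounded away from zero. So the hypothesis holds for small $\epsilon$.

We have $R^2\zeta_3'\le1$ and $R^2\zeta'_2\lambda_2\le\operatorname{Tr}\Sigma^{(2)}/m\to2/m$. Without the multiplicity factor, the bound would give $\limsup_{\epsilon\to0}\|\hat f-f^\sharp\|_n^2\le2\hat c^2/m$. But $f^\sharp$ is a multiple of one coordinate of $\phi^{(2)}$, so $\|\hat f-f^\sharp\|_n^2\ge a^2/2=1/(4N)$. Since $m/N\to\infty$ as $m\to\infty$, no universal $\hat c$ suffices.

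## B Proof of Theorem 2

### B.1 Notation

We use two standard facts.

- A Euclidean ball of radius $a$ in $\mathbb R^d$ contains an $\epsilon a$-net with at most $(1+2/\epsilon)^d$ points (Vershynin, 2018, Section 4.2).
- For a fixed function $h$ with $|h|\le c$ and for $u>0$, the probability that $(\mathbb E-\hat{\mathbb E})h>c\sqrt{2u/n}$ is at most $e^{-u}$ (Hoeffding, 1963).

For widths $\boldsymbol k=(k_2,\dots,k_L)$, let $\mathcal F_{\boldsymbol k}$ consist of the networks with $\|W^{(\ell)}\|_{\rm F}\le r$ and $\|b^{(\ell)}\|\le\bar R_b$ in every layer. Put $d=\sum_{\ell=1}^Lk_\ell k_{\ell+1}$ and $\beta_{\boldsymbol k}=n\delta_2^2$. These networks have at most $2d$ parameters, and $\beta_{\boldsymbol k}\ge k_2+\dots+k_L$. Supremum norms are taken over the support of the data distribution.

### B.2 Proof

**The compressed network lies in $\mathcal F_{\boldsymbol k}$.** The activation commutes with positive diagonal matrices. Hence $f^\sharp$ is also represented by the weights $\tilde W^{(\ell)}$ and the biases $S_{\ell+1}\hat b^{(\ell)}_{J_{\ell+1}}$, where $\tilde W^{(1)}=S_2\hat W^{(1)}_{J_2,:}$. For $\ell\ge2$, (12) and Assumption 3 give $\|\tilde W^{(\ell)}\|_{\rm F}\le r$. By Assumption 1 and $\|S_{\ell+1}\|_{\rm F}^2\le\frac53m_{\ell+1}$, we have $\|\tilde W^{(1)}\|_{\rm F}^2\le\frac53R^2$, and each bias has squared norm at most $\frac53R_b^2$.

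**Covering.** Homogeneity gives $\eta(0)=0$. For $f\in\mathcal F_{\boldsymbol k}$, the output of the $\ell$th affine map therefore has norm at most $h_\ell$, where $h_0=D_x$ and $h_\ell=rh_{\ell-1}+\bar R_b$. In particular,
$$
g_f(x,y)=\psi(y,[\![f(x)]\!])-\psi(y,0)
$$
is bounded in absolute value by $B=\rho\hat R_\infty$.

Within $\mathcal F_{\boldsymbol k}$, move each weight matrix by at most $\epsilon r$ in Frobenius norm and each bias by at most $\epsilon\bar R_b$. Changing one layer at a time shows that $f$ moves by at most
$$
\epsilon\sum_{\ell=1}^Lr^{L-\ell}h_\ell=\epsilon\Big(Lr^LD_x+\bar R_b\sum_{i=0}^{L-1}(i+1)r^i\Big)\le5\epsilon\,\Gamma\hat R_\infty .
$$
Here we used $(i+1)(5/6)^{i/2}\le5$; the maximum is at $i=10$.

For $s\ge1$ take $\epsilon=2^{-s}/(5\Gamma)$. The class $\{g_f\}$ then has a $2^{-s}B$-net in supremum norm whose log-cardinality is at most
$$
2d\log(1+10\cdot2^s\,\Gamma)\le2d\big(\log(1+4\Gamma)+s\log5\big)\le6s\beta_{\boldsymbol k}.
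$$

**Chaining.** Let $g_s$ be a nearest point to $g_f$ in the $s$th net, and put $g_0=0$. Then $g_f=\sum_{s\ge1}(g_s-g_{s-1})$ uniformly. The $s$th increment is bounded by $3\cdot2^{-s}B$ and ranges over a deterministic set of at most $e^{12s\beta_{\boldsymbol k}}$ functions.

Apply Hoeffding's inequality to each of them with $u=14s\beta_{\boldsymbol k}+t$. The total failure probability, over all levels and all widths, is at most
$$
\sum_{\boldsymbol k}\sum_{s\ge1}e^{-2s\beta_{\boldsymbol k}-t}\le e^{-t}\sum_{\boldsymbol k}\sum_{s\ge1}e^{-s-k_2-\dots-k_L}=e^{-t}(e-1)^{-L}\le e^{-t}.
$$
Outside this event, Jensen's inequality and $\sum_ss2^{-s}=2$ give, for all $\boldsymbol k$ and all $f\in\mathcal F_{\boldsymbol k}$,
$$
(\mathbb E-\hat{\mathbb E})g_f\le3B\sum_{s\ge1}2^{-s}\sqrt{28s\delta_2^2+2t/n}\le3B\sqrt{56\delta_2^2+2t/n}\le23B\big(\delta_2+\sqrt{t/n}\big).
$$
For $f=f^\sharp$, the left side equals $\Psi([\![f^\sharp]\!])-\hat\Psi([\![f^\sharp]\!])-\Delta$. Finally, truncation is 1-Lipschitz, so Theorem 1 gives
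$$
\hat\Psi([\![f^\sharp]\!])-\hat\Psi([\![\hat f]\!])\le\rho\|f^\sharp-\hat f\|_n\le\rho\delta_1 .
$$
Adding the last two bounds completes the proof. ∎
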